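# THE MINIMAX HORIZON EXPONENT OF FDR-CONTROLLED SELECTION IN REINFORCEMENT LEARNING UNDER DAMPED DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective deployment of a policy requires finding initial states whose discounted return exceeds a threshold, with control of the false discovery rate (FDR). Existing calibration methods remove the bias of an untrusted return model only when their rollouts are as long as the effective horizon $H=1/(1-\gamma)$. Off-policy, this can take exponentially many trajectories. We determine how much of this cost is necessary when the target-policy kernel $P$ satisfies the damping condition $\|P^{t+1}-P^t\|\le 1/(e\zeta t)$ for $t\ge t_0$. The norm is either the supremum norm, or the $L^2$ norm of an invariant law under which the initial law has a density of bounded norm. Neither reversibility nor mixing is required. We assume bounded rewards, known policies with a bounded ratio, and known constants in the condition. For $0<\zeta\le1$ and a fixed small loss of power, the minimax rollout length for finite-sample FDR control is
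$$H^{\pi/(\pi+2\arcsin\zeta)}$$
up to constants and a factor $\log^2H$. The logarithm of the minimax off-policy sample size has the same order. For $\zeta>1$, both are bounded in $H$. The procedure extrapolates from returns computed with smaller discount factors and fits no model. The lower bound holds for all procedures, already on the $L^2$ class.

## 1 INTRODUCTION

A policy with a good average return can still fail on many individual instances. Anonymous (2027) therefore proposed to deploy it only on selected initial states, and to control the expected fraction of selected states whose return does not exceed a threshold. Because an infinite-horizon return is never observed, their calibration step joins $k$ observed rewards to a fitted model of the remaining return. Their asymptotic guarantee has the form
$$\mathrm{FDR}\le\alpha+O\big(\sqrt{\gamma^k\times\text{model error}}\,\big).\tag{1}$$

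For an untrusted model, (1) is informative only when $k$ is of order $H=1/(1-\gamma)$. Recorded trajectories may be shorter than that. Even when they are long enough, a product of $H$ importance ratios can be exponentially large. That paper observes this trade-off in $k$ empirically and leaves the choice of $k$ open. We study the question behind it:

*How long must rollouts be, and how many are needed, to control the FDR with nearly optimal power when no return model can be trusted?*

For arbitrary dynamics the horizon cannot be avoided, since an environment can count steps and change its rewards just after observation ends. Such an environment needs a precise clock: its state distribution must change abruptly at a late time. We rule out abrupt late changes through the condition
$$\|P^{t+1}-P^t\|\le\frac1{e\zeta t}\qquad(t\ge t_0),\tag{2}$$
and we call $\zeta$ the **damping index**. For a system of noisy linear oscillators, (2) holds with $\zeta$ equal to the smallest damping ratio, however slow the oscillators are.

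Suppose that rewards are bounded, that the policies are known and have a bounded ratio, and that (2) holds with known constants in the sense of Assumption 1. At a fixed small accuracy, we prove that the minimax rollout length and the logarithm of the minimax off-policy sample size both have order $H^{a(\zeta)}$, up to a factor $\log^2 H$, where
$$a(\zeta)=\begin{cases}\dfrac{\pi}{\pi+2\arcsin\zeta},&0<\zeta\le1,\\[2mm]0,&\zeta>1.\end{cases}\tag{3}$$
Any positive damping thus makes the curse of horizon subexponential. The exponent falls continuously from $1$ to $1/2$ as $\zeta$ increases to $1$, and then jumps to $0$.

The argument has four parts:

(i) We treat the discount factor as a complex variable. Condition (2) makes each moment of the return analytic on a sector whose opening is determined by $\zeta$.

(ii) We compute returns at smaller discount factors, which short rollouts determine accurately. An explicit signed combination then gives a nearly unbiased label for the long-horizon event.

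(iii) We calibrate selection regions with these labels and obtain $\mathrm{FDR}\le\alpha$ at every sample size.

(iv) We construct pairs of damped environments whose short rollouts cannot be distinguished but whose returns differ. They show that (3) cannot be improved.

### 1.1 Related Works

**Conformal selection and off-policy calibration.** Jin & Candès (2023) control the FDR when calibration outcomes are observed, and Qin et al. (2025) rank candidates by a likelihood ratio. Zhang et al. (2023) and Foffano et al. (2023) study off-policy conformal prediction over finite horizons, where the effective sample size can decay exponentially. The closest works are Gan et al. (2025) and Anonymous (2027). Both treat infinite horizons, and both have asymptotic guarantees with the error term in (1). Marginalized importance sampling avoids exponential costs for the mean return, but it needs an accurate model of an occupancy ratio or a value function (Kallus & Uehara, 2022; van der Laan & Kallus, 2026). We assume no such model.

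**Acceleration and analytic continuation.** Square-root savings for reversible chains are classical (Carne, 1985). Goyal & Grand-Clément (2023) and Akian et al. (2022) accelerate value iteration under conditions on the spectrum, the latter allowing complex eigenvalues. These are computational results for the mean return of a known model. Tang et al. (2021) relate value functions at different discount factors by Taylor expansion. Our results concern the statistical cost of threshold events under unknown dynamics.

The analytic tools have a long history. Power-bounded operators satisfying (2) are Ritt operators, which have a resolvent characterization (Lyubich, 1999; Nagy & Zemánek, 1999). The angle $\arcsin\zeta$ is familiar from analytic semigroups (Pazy, 1983), and the critical constant $1/e$ appears in Kalton et al. (2004). Lemma 1 is a quantitative version of these facts. Conformal maps are a standard way to obtain rates for matrix iterations and extrapolation (Driscoll et al., 1998; Trefethen, 2020). Random state labels are a standard device in offline lower bounds (Foster et al., 2022).

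## 2 PROBLEM SETUP

Consider a time-homogeneous Markov decision process (MDP) on a standard Borel state space, with rewards in $[0,1]$ and initial law $\mathcal P_0$. We observe $N$ independent trajectories of length $T$, started from $\mathcal P_0$ and generated by a **behavior policy** $\pi_b$. Under a stationary **target policy** $\pi$, define
$$Pf(x)=\mathbb E_\pi[f(S_1)\mid S_0=x],\qquad Z=(1-\gamma)\sum_{t\ge0}\gamma^tR_t\in[0,1].$$

We are also given $m$ independent test states from $\mathcal P_0$, with unobserved normalized returns $Z_1,\dots,Z_m$. For a threshold $c\in(0,1)$ and a selected set $\mathcal S\subseteq\{1,\dots,m\}$,
$$\mathrm{FDR}=\mathbb E\left[\frac{\sum_j\mathbb I\{j\in\mathcal S,Z_j\le c\}}{1\vee|\mathcal S|}\right],\qquad
\mathrm{Power}=\mathbb E\left[\frac{\sum_j\mathbb I\{j\in\mathcal S,Z_j>c\}}{1\vee\sum_j\mathbb I\{Z_j>c\}}\right].$$

Let $\mathcal U$ be a family of candidate selection regions with VC dimension at most $d\ge1$. It is either countable or consists of the upper level sets of one score. The score may come from any model trained on separate data. For $U\in\mathcal U$, put
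$$\tau_c(U)=\mathbb P_\pi(S_0\in U,\ Z>c).$$
Selecting the test states in $U$ has power $q_m\tau_c(U)$, where $q_m=\sum_{i<m}\mathbb P_\pi(Z\le c)^i$. Call $U$ *$\varepsilon$-safe* if $\tau_{c+\varepsilon}(U)\ge(1-\alpha)\mathcal P_0(U)+\varepsilon$, and define
$$\Pi_\varepsilon=\sup\{\tau_{c+\varepsilon}(U):U\in\mathcal U\text{ is }\varepsilon\text{-safe}\},\qquad\sup\varnothing=0.$$
A procedure is **$\varepsilon$-accurate** on a class of MDPs if, for every member,
$$\mathrm{FDR}\le\alpha\qquad\text{and}\qquad\mathrm{Power}\ge q_m(\Pi_\varepsilon-\varepsilon).\tag{4}$$

The tolerance $\varepsilon$ applies only to power. When $\mathcal U$ consists of the level sets of $\mathbb P_\pi(Z>c\mid S_0)$, the benchmark $q_m\Pi_0$ is the power of the oracle likelihood-ratio rule at marginal FDR level $\alpha$.

## 3 SELECTION BY DISCOUNT EXTRAPOLATION

The procedure takes a tolerance $\delta\in(0,1/2]$ and the constants $\zeta,t_0,B,C_w$ of Assumptions 1 and 2 below.

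### 3.1 Returns at Smaller Discount Factors

Write a discount factor as $1/(1+s)$ with $s>0$, and define
$$Z_s=\sum_{t\ge0}\frac{sR_t}{(1+s)^{t+1}},\qquad Z_s^{(k)}=\sum_{t<k}\frac{sR_t}{(1+s)^{t+1}}.$$
The return of interest is $Z=Z_{s_\gamma}$, where $s_\gamma=1/(H-1)$. Since $0\le Z_s-Z_s^{(k)}\le(1+s)^{-k}$, a rollout of length $k$ nearly determines $Z_s$ when $s\gg1/k$.

We approximate the threshold indicator by the polynomial
$$\varphi(z)=\mathbb P\{\mathrm{Bin}(p,z)\ge p(c+\delta)\},\qquad p=\lceil\delta^{-2}\log(1/\delta)\rceil.$$
It maps $[0,1]$ into $[0,1]$ and is $p$-Lipschitz there. The absolute values of its coefficients sum to at most $3^p$. Hoeffding's inequality gives, for $z\in[0,1]$,
$$\mathbb I\{z>c+2\delta\}-\delta\le\varphi(z)\le\mathbb I\{z>c\}+\delta.\tag{5}$$

### 3.2 Extrapolated Labels

Let $g=(\log H)^{-2}$ if $\zeta\le1$, and $g=(1-1/\zeta)/2$ if $\zeta>1$. Set
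$$M=\frac{2e(1+2/\zeta)}g,\qquad\rho=\frac{g\min(\zeta,1/\zeta)}{10t_0p},\qquad\Lambda=\log\frac{2B(12M)^p}{\delta}.$$

**The case $\zeta\le1$.** We require $H\ge5$ and $\rho(H-1)\ge9$, which hold for all large $H$. Define
$$\tilde a=\frac{\pi}{\pi+2\arcsin\{(1-2g)\zeta\}},\qquad w=\{\rho(H-1)\}^{\tilde a}-1\ge2.$$
A parameter $\omega\in[1,w/2]$ trades rollout length against variance. Put $n=\lceil\Lambda w/\omega\rceil$ and, for $1\le j\le n$,
$$x_j=\frac{j\omega}{nw},\qquad s_j=\rho(1+wx_j)^{-1/\tilde a},$$
$$\lambda_j=(-1)^{n-j}\binom nj\binom{n+j}j\frac{2x_j}{1-x_j^2}\prod_{i=1}^n\frac{1-x_i}{1+x_i}.\tag{6}$$
The rollout length is $k=\lceil7n/s_n\rceil$.

**The case $\zeta>1$.** Put $s_0=\rho e^{-\Lambda}/4$, and take $n=1$, $\lambda_1=1$, $s_1=\max(s_\gamma,s_0)$ and $k=\lceil2\Lambda/s_0\rceil$.

In both cases, a behavior trajectory receives the label
$$Y=\left\{\prod_{t<k}\frac{\pi(A_t\mid S_t)}{\pi_b(A_t\mid S_t)}\right\}\sum_{j=1}^n\lambda_j\,\varphi\big(Z_{s_j}^{(k)}\big).\tag{7}$$

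### 3.3 Calibration

Suppose $T\ge k$, and let $Y_i$ be the label of trajectory $i$. Define
$$\hat\tau(U)=\frac1N\sum_{i}\mathbb I\{S_{i0}\in U\}Y_i,\qquad\hat{\mathcal P}_0(U)=\frac1N\sum_i\mathbb I\{S_{i0}\in U\},$$
$$e_N=5\cdot8^nC_w^k\sqrt{\frac{d\log(N+1)+\log(2/\delta)}N}.$$
Choose $\hat U\in\mathcal U$ to maximize $\hat\tau(U)$ subject to
$$\hat\tau(U)-(1-\alpha)\hat{\mathcal P}_0(U)\ge3\delta+2e_N.\tag{8}$$
If no region is feasible, set $\hat U=\varnothing$. The procedure selects the test states in $\hat U$.

## 4 THEORETICAL RESULTS

ASSUMPTION **1** (**Damping**). *Condition (2) holds, with known constants $\zeta>0$, $t_0\ge1$ and $B\ge1$, in the operator norm of one of the following spaces: (i) the bounded measurable functions with the supremum norm; or (ii) $L^2(\nu)$, where $\nu$ is an invariant probability law of $P$ and $\|d\mathcal P_0/d\nu\|_{L^2(\nu)}\le B$.*

Version (i) bounds the total variation distance between the state laws at consecutive times. It needs no invariant law and does not restrict $\mathcal P_0$. In version (ii), the law $\nu$ need not be known. Neither version restricts the dimension of the state or the way rewards depend on states and actions.

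ASSUMPTION **2** (**One-Step Overlap**). *Both policies are known, and $\pi(\cdot\mid x)\le C_w\pi_b(\cdot\mid x)$ for every state $x$.*

The on-policy setting is $C_w=1$. For $0<\zeta\le1$, write $a=a(\zeta)$ as in (3), and let
$$b=\frac a{1-a}=\frac{\pi}{2\arcsin\zeta}.$$

THEOREM **1** (**Labels from Short Rollouts**). *Under Assumptions 1 and 2, with the parameters of Section 3.2, we have $|Y|\le8^nC_w^k$. For every measurable region $U$,*
$$\tau_{c+2\delta}(U)-2\delta\le\mathbb E_{\pi_b}[\mathbb I\{S_0\in U\}Y]\le\tau_c(U)+2\delta.\tag{9}$$
*If $\zeta\le1$, then for a constant $C$ depending only on $(\zeta,t_0,B)$,*
$$k\le Cp^{3/2}H^a\omega^{1/b}\log^2H,\qquad n\le Cp^{1/2}H^a/\omega.\tag{10}$$
*If $\zeta>1$, then $k$ does not depend on $H$.*

Completing the return with a fitted model does not achieve this, even under Assumption 1. Take $P=I$, all rewards equal to zero, and a model that predicts rewards equal to one. The completed return $\gamma^k$ exceeds $c$ whenever $k<(H-1)\log(1/c)$. The estimated FDR is then zero, although every selection is false.

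THEOREM **2** (**Finite-Sample FDR Control and Power**). *In the setting of Theorem 1, let $T\ge k$ and $\delta\le\alpha$. For all $N,m\ge1$, the procedure of Section 3.3 has $\mathrm{FDR}\le\alpha$. It is $\varepsilon$-accurate for every $\varepsilon\ge5\delta+4e_N$.*

To state the converse, fix $\alpha,\varepsilon,\zeta,t_0,B,C_w,d$ and $m$. Call $(N,T)$ *sufficient* if, for every state and action space, threshold $c$, family $\mathcal U$ and pair of policies satisfying Assumption 2, some procedure is $\varepsilon$-accurate on all MDPs satisfying Assumption 1. The procedure may randomize and may use the data in any way, including model fitting and experience replay.

THEOREM **3** (**Lower Bound**). *Let $0<\zeta\le1$, $t_0\ge1$, $B\ge2$, $\alpha\le1/2$, $0<\varepsilon\le(\alpha/6000)^2$ and $H\ge4$. Put $K=\lfloor H^a\log(1/\varepsilon)/12\rfloor$. If $(N,T)$ is sufficient, then*
$$T>K,\qquad N>\varepsilon C_w^K,\qquad NT>\frac\varepsilon2\exp\left\{\frac K9\Big(\frac K{18T}\Big)^b\right\}.$$
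*This remains true if accuracy is required only under Assumption 1(ii).*

Let $N^*(T)$ be the smallest $N$ for which $(N,T)$ is sufficient, and let $T^*$ be the smallest $T$ with $N^*(T)<\infty$.

THEOREM **4** (**The Horizon Exponent**). *Fix $\alpha\le1/2$, $0<\varepsilon\le(\alpha/6000)^2$, $B\ge2$, and $\zeta,t_0,C_w,d$. If $0<\zeta\le1$, there are constants $c_0,C_0>0$, depending only on these parameters, such that the following hold for all large $H$.*

*(i) The minimax rollout length satisfies*
$$c_0H^a\le T^*\le C_0H^a\log^2H.$$

*(ii) Off-policy ($C_w>1$), for every $T\ge C_0H^a\log^2H$,*
$$c_0H^a\le\log N^*(T)\le C_0H^a\log^2H.$$

*(iii) On-policy ($C_w=1$), for $C_0H^a\log^2H\le T\le H$,*
$$c_0(H/T)^b-\log(2T/\varepsilon)\le\log N^*(T)\le C_0(H\log^2H/T)^b.$$

*If $\zeta>1$, a single pair $(N,T)$ is sufficient for all $H$.*

Part (i) is a limit that no sample size overcomes. Part (ii) identifies the right rollout horizon off-policy: up to logarithmic factors, using the first $H^a$ steps of each trajectory attains the optimal $\log N$, however long the trajectories are. Part (iii) gives the exchange rate between length and number. If $T=H^x$ with $a<x<1$, then $\log N^*(T)=H^{b(1-x)+o(1)}$.

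## 5 EXAMPLES

**Example 1 (Fast Mixing).** If $P^t$ converges in operator norm at a fixed geometric rate, then (2) holds with $\zeta=2$ and a suitable $t_0$. The exponent is $0$.

**Example 2 (Reversible Dynamics).** If $P$ is reversible with nonnegative spectrum, then $\|P^{t+1}-P^t\|_{L^2(\nu)}\le\sup_{0\le z\le1}z^t(1-z)\le1/(et)$. Thus $\zeta=1$ and $a=1/2$, even without a spectral gap.

**Example 3 (Noisy Oscillators).** Consider any finite number of independent complex Gaussian modes with dynamics $X_{t+1,j}=e^{-v_j}X_{t,j}+\text{noise}$. If every damping ratio $\mathrm{Re}\,v_j/|v_j|$ is at least $\zeta$, then (2) holds in $L^2(\nu)$ with $t_0=1$ (Appendix A.4, Step 2). Such a system is irreversible as soon as one multiplier $e^{-v_j}$ is not real. Damping ratios $1/\sqrt2$ and $1/2$ give exponents $2/3$ and $3/4$.

**Example 4 (Irregular Observation).** Let $Q$ be any Markov kernel, possibly deterministic, and let $P=I-(I-Q)^\beta$ with $0<\beta<1$. This is $Q$ observed after independent heavy-tailed numbers of steps. Dungey (2011) shows that $I-(I-Q)^\beta$ is a Ritt operator for every power-bounded $Q$. Hence Assumption 1(i) holds for some $\zeta>0$.

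## 6 CONCLUSION

Under Assumptions 1 and 2, the damping index determines the minimax horizon exponent of FDR-controlled selection, and extrapolation in the discount factor attains it without a return model.

Several limitations remain. The behavior policy and the damping constants must be known, and overstating $\zeta$ can invalidate the guarantee. The constants are large, so the results describe growth in $H$ and do not establish a gain at moderate horizons. The bounds differ by logarithmic factors in $H$ and are not matched in $\varepsilon$. The upper bound covers both versions of Assumption 1, but we have not shown that the exponent is sharp under version (i) alone.

## A TECHNICAL DETAILS

Functions are complex-valued, $\|\cdot\|$ is the norm of Assumption 1, and $L=I-P$. In both versions of that assumption, $\|P\|\le1$, $\|1\|=1$ and $\mathbb E|f(S_0)|\le B\|f\|$.

### A.1 Proof of Theorem 1

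Fix $U$, and put $J(s)=\mathbb E_\pi[\mathbb I\{S_0\in U\}\varphi(Z_s)]$. By Lemma 2 below and the bound on the coefficients of $\varphi$, the function $J$ extends analytically to a neighborhood of
$$\Sigma=\{s:0<|s|\le\rho,\ \mathrm{Re}\,s\ge-(1-2g)\zeta|s|\},$$
and
$$\sup_\Sigma|J|\le B\,3^p(4M)^p=\delta e^\Lambda/2.\tag{11}$$

**(1) Extrapolation error.** Suppose $\zeta\le1$. For $\mathrm{Re}\,x\ge0$, the point $s(x)=\rho(1+wx)^{-1/\tilde a}$ satisfies $|s(x)|\le\rho$ and
$$|\arg s(x)|<\frac{\pi}{2\tilde a}=\frac\pi2+\arcsin\{(1-2g)\zeta\}.$$
Hence $s(x)\in\Sigma$. Also $s(1)=s_\gamma$ and $s(x_j)=s_j$. Lemma 3, applied to $J\circ s$ with $\eta=\omega/w$, gives $\sum_j|\lambda_j|\le8^n$ and
$$\Big|J(s_\gamma)-\sum_j\lambda_jJ(s_j)\Big|\le e^{-n\omega/w}\,\frac{\delta e^\Lambda}2\le\frac\delta2.$$

Suppose $\zeta>1$. Then $(1-2g)\zeta=1$, so $\Sigma$ is a punctured disc. By (11), the singularity at $0$ is removable, and the Schwarz lemma gives $|J(s)-J(0)|\le\delta e^\Lambda|s|/\rho$. Either $s_1=s_\gamma$, or both points lie in $(0,s_0]$. In each case, $|J(s_\gamma)-J(s_1)|\le2\delta e^\Lambda s_0/\rho=\delta/2$.

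**(2) Truncation error.** We have $|\varphi(Z_s)-\varphi(Z_s^{(k)})|\le p(1+s)^{-k}$, which is at most $pe^{-ks/2}$ for $s\le1$. If $\zeta\le1$, the smallest node is $s_n$, and $n\ge\Lambda$. The total truncation error is therefore at most
$$8^npe^{-7n/2}\le pe^{-n}\le pe^{-\Lambda}\le\delta/2.$$
If $\zeta>1$, it is at most $pe^{-ks_0/2}\le pe^{-\Lambda}\le\delta/2$.

**(3) Change of measure.** The sum in (7) depends only on the first $k$ transitions. The product in (7) is their likelihood ratio and is at most $C_w^k$. This gives the bound on $|Y|$. With steps (1) and (2), it also gives
$$\big|\mathbb E_{\pi_b}[\mathbb I\{S_0\in U\}Y]-J(s_\gamma)\big|\le\delta.$$
Now (5) implies (9).

**(4) Size of the parameters.** Let $\zeta\le1$. By convexity of $\arcsin$ on $[0,1]$,
$$0\le\tilde a-a\le\frac2\pi\{\arcsin1-\arcsin(1-2g)\}=\frac4\pi\arcsin\sqrt g\le\frac2{\log H}.$$
Since $\rho\le1$ and $\tilde a\ge1/2$, it follows that $w\le e^2\rho^{1/2}H^a$. Moreover, $\Lambda\le Cp\log H$ and $\rho=\zeta/(10t_0p\log^2H)$. Hence $n\le2\Lambda w/\omega\le Cp^{1/2}H^a/\omega$. Finally,
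$$s_n=\rho(1+\omega)^{-1/\tilde a}\ge\rho\,\omega^{-1/a}/4.$$
Together with $1/a-1=1/b$, this proves (10). For $\zeta>1$, the definition of $k$ does not involve $H$. □

### A.2 Auxiliary Lemmas

LEMMA **1.** *Under Assumption 1, let $0<g<1$ and $M=2e(1+2/\zeta)/g$. If*
$$0<|s|\le\frac g{5\zeta t_0}\qquad\text{and}\qquad\mathrm{Re}\,s\ge-(1-g)\zeta|s|,\tag{12}$$
*then $s+L$ is invertible and $\|(s+L)^{-1}\|\le M/|s|$.*

*Proof.* Let $\|f\|=1$, and write $\|(s+L)f\|=\eta|s|$. We first show that $\eta\ge1/M$. Put
$$v=\zeta|s|\le g/5,\qquad t=\lceil1/v\rceil\ge t_0,\qquad\beta=1-(1-g)v.$$
Then $|1+s|\ge\beta$. Since $Pf=(1+s)f-(s+L)f$, we have $\|P^{i+1}f\|\ge\beta\|P^if\|-\eta|s|$ for every $i$. By induction,
$$\|P^tf\|\ge\beta^t-t\eta|s|.$$
On the other hand, (2) and $tv\ge1$ give
$$|s|\,\|P^tf\|\le\|P^tLf\|+\eta|s|\le|s|/e+\eta|s|.$$
Therefore $\eta(1+t|s|)\ge\beta^t-1/e$.

Because $tv\le1+v$ and $(1+v)/(1-v)\le1+g/2$,
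$$\log\beta^t\ge-(1-g)\frac{1+v}{1-v}\ge-1+\frac g2.$$
Thus $\beta^t-1/e\ge g/(2e)$. Since $t|s|\le2/\zeta$, we obtain $\eta\ge1/M$.

It remains to prove invertibility. The points of region (12) at which $s+L$ is invertible form a relatively open set. This set contains the positive reals of the region, since $\|P\|\le1$. It is also relatively closed, by the bound $M/|s|$ on the inverses and a Neumann series. The region is connected, so the set is the whole region. □

LEMMA **2.** *For $0\le j\le p$, the moment $f_j(s)=\mathbb E_\pi[Z_s^j\mid S_0=\cdot\,]$ extends from $(0,\rho]$ to an analytic function of $s$ on a neighborhood of $\Sigma$. On $\Sigma$, it satisfies $\|f_j(s)\|\le(4M)^j$.*

*Proof.* Let $Q_if(x)=\mathbb E_\pi[R_0^if(S_1)\mid S_0=x]$. Then $|Q_if|\le P|f|$, so $\|Q_i\|\le1$.

For real $s>0$, we have $(1+s)Z_s=sR_0+Z_s'$, where $Z_s'$ is the return from time $1$. Put $r_j=(1+s)^j-1$. Taking $j$th powers and using the Markov property gives
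$$f_j(s)=(r_j+L)^{-1}\sum_{i=1}^j\binom jis^iQ_if_{j-i}(s),\qquad f_0=1.\tag{13}$$
We use (13) as the definition for complex $s$.

Let $s\in\Sigma$ and $1\le j\le p$. Since $p|s|\le1/10$,
$$\left|\frac{r_j}{js}-1\right|=\left|\frac1j\sum_{i<j}\{(1+s)^i-1\}\right|\le e^{p|s|}-1\le2p|s|.$$
Hence $j|s|/2\le|r_j|\le2j|s|$ and $|\arg(r_j/s)|\le4p\rho\le g\zeta$. It follows that
$$0<|r_j|\le2p\rho\le\frac g{5\zeta t_0},\qquad\frac{\mathrm{Re}\,r_j}{|r_j|}\ge\frac{\mathrm{Re}\,s}{|s|}-g\zeta\ge-(1-g)\zeta.$$
Lemma 1 therefore applies at $r_j$, and (13) is analytic near $\Sigma$. Finally, $\sum_{i\ge1}\binom ji|s|^i\le2j|s|\le4|r_j|$. Thus $\|f_j\|\le4M\max_{i<j}\|f_i\|$, and induction completes the proof. □

LEMMA **3.** *Let $0<\eta\le1/2$, let $x_j=j\eta/n$, and define $\lambda_j$ by (6). Then $\sum_j|\lambda_j|\le8^n$. If $F$ is bounded and continuous on $\{\mathrm{Re}\,x\ge0\}$ and analytic in its interior, then*
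$$\Big|F(1)-\sum_j\lambda_jF(x_j)\Big|\le e^{-n\eta}\sup|F|.$$

*Proof.* The Blaschke product $\mathcal B(x)=\prod_i(x-x_i)/(x+x_i)$ has modulus one on the imaginary axis. Direct calculation gives
$$\frac1{\mathcal B'(x_j)}=2x_j\prod_{i\ne j}\frac{j+i}{j-i}=(-1)^{n-j}x_j\binom nj\binom{n+j}j.$$
Hence the function $2\mathcal B(1)F(x)/\{\mathcal B(x)(1-x^2)\}$ has residue $\lambda_jF(x_j)$ at $x_j$ and residue $-F(1)$ at $1$. It is $O(|x|^{-2})$ at infinity. By the residue theorem, the sum of these residues has modulus at most
$$\frac{\mathcal B(1)\sup|F|}{2\pi}\int_{\mathbb R}\frac{2\,dy}{1+y^2}=\mathcal B(1)\sup|F|.$$
Moreover, $\mathcal B(1)\le\exp(-2\sum_ix_i)\le e^{-n\eta}$.

For the weights, note that $2x_j\mathcal B(1)/(1-x_j^2)\le2x_j/(1+x_j)^2\le1$. Thus $\sum_j|\lambda_j|\le\sum_j\binom nj4^n\le8^n$. □

### A.3 Proof of Theorem 2

We use a standard uniform deviation bound, which follows from symmetrization, Sauer's lemma and the bounded differences inequality (Boucheron et al., 2005). For i.i.d. pairs $(S_{i0},Y_i)$ with $|Y_i|\le\bar Y$, with probability at least $1-\delta/2$,
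$$\sup_{U\in\mathcal U}|\hat\tau(U)-\mathbb E\hat\tau(U)|\le2\bar Y\sqrt{\frac{2\log\{2(N+1)^d\}}N}+\bar Y\sqrt{\frac{2\log(2/\delta)}N}.$$
For $\bar Y=8^nC_w^k$, the right side is at most $e_N$. The same bound holds for $\hat{\mathcal P}_0$. Let $\mathcal E$ be the event that both bounds hold, so that $\mathbb P(\mathcal E)\ge1-\delta$.

**(1) FDR.** On $\mathcal E$, inequalities (8) and (9) show that every feasible $U$ satisfies
$$\tau_c(U)\ge(1-\alpha)\mathcal P_0(U)+\delta.$$
Hence $\mathbb P_\pi(Z\le c\mid S_0\in U)\le\alpha-\delta$. Conditional on the calibration data and the set of selected indices, each selected instance is false with probability $\mathbb P_\pi(Z\le c\mid S_0\in\hat U)$. The conditional FDR on $\mathcal E$ is therefore at most $\alpha-\delta$. Adding $\mathbb P(\mathcal E^c)$ gives $\mathrm{FDR}\le\alpha$.

**(2) Power.** Let $\varepsilon\ge5\delta+4e_N$, and let $U$ be $\varepsilon$-safe. On $\mathcal E$, (9) gives
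$$\hat\tau(U)-(1-\alpha)\hat{\mathcal P}_0(U)\ge\varepsilon-2\delta-2e_N\ge3\delta+2e_N.$$
Thus $U$ is feasible, and
$$\tau_c(\hat U)\ge\hat\tau(\hat U)-2\delta-e_N\ge\hat\tau(U)-2\delta-e_N\ge\tau_{c+\varepsilon}(U)-4\delta-2e_N.$$
Consequently, $\mathbb E\tau_c(\hat U)\ge\Pi_\varepsilon-5\delta-2e_N$. Since $\mathrm{Power}=q_m\mathbb E\tau_c(\hat U)$, this proves (4). □

### A.4 Proof of Theorem 3

Put $\theta=\arccos\zeta$, so that $a(\pi-\theta)=\pi/2$. The set
$$\mathcal Z=\{e^{-v}:\mathrm{Re}\,v\ge\zeta|v|\}$$
is closed under products and conjugation. The hypotheses imply $K\ge1$.

**Step 1: a damped response that vanishes for $K$ steps.** On $\Omega=\{x\ne1:|\arg(1-x)|<\pi-\theta\}$, the function $\xi(x)=(1-x)^a$ has positive real part. Define
$$\Psi(x)=H\left(\frac{1-\xi(x)}{1+\xi(x)}\right)^K\{1+H^a\xi(x)\}^{-4}.$$
Since $4a\ge2$,
$$|\Psi(x)|\le H\left|\frac{1-\xi}{1+\xi}\right|^K\min\{1,(H|1-x|)^{-2}\}.\tag{14}$$
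The open unit disc lies in $\Omega$. On it, write $\Psi(x)=\sum_t\sigma_tx^t$. The coefficients are real, and $\sigma_t=0$ for $t<K$ because $\xi(0)=1$. Since $H^{-a}\le1/2$,
$$\Delta:=(1-\gamma)\sum_t\gamma^t\sigma_t=\frac1{16}\left(\frac{1-H^{-a}}{1+H^{-a}}\right)^K\ge\frac{e^{-3K/H^a}}{16}\ge\frac{\varepsilon^{1/4}}{16}.\tag{15}$$

We also need a bound on later coefficients. Let $x=(1-r)e^{i\phi}$ with $0<r\le1/2$ and $|\phi|\le\pi$. Then $|1-x|\ge|\phi|/\pi$ and $|\xi|\le2$. Concavity of $\log\cos$ gives $\mathrm{Re}\,\xi\ge\{\mathrm{Re}(1-x)\}^a\ge r^a$. Hence
$$\left|\frac{1-\xi}{1+\xi}\right|^2=1-\frac{4\,\mathrm{Re}\,\xi}{|1+\xi|^2}\le e^{-4r^a/9}.$$
The average of $H\min\{1,(H|1-x|)^{-2}\}$ over this circle is at most $2$. Cauchy's formula therefore gives $|\sigma_t|\le2\exp(2rt-2Kr^a/9)$. When $T\ge K$, the choice $r^{1-a}=K/(18T)$ yields
$$|\sigma_t|\le2\exp\left\{-\frac K9\Big(\frac K{18T}\Big)^b\right\}\qquad(t\le T).\tag{16}$$

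Next, (14) allows us to move the Cauchy contour to the boundary rays $x=1+ye^{\pm i\theta}$, $y>0$. When $\theta=0$, these are the two sides of a slit. Substituting $z=1/x$ gives $\sigma_t=\int z^t\,d\kappa(z)$ for a complex measure $\kappa$ of total variation at most
$$\frac1\pi\int_0^\infty H\min\{1,(Hy)^{-2}\}\,dy=\frac2\pi<1.$$
This measure is carried by $\mathcal Z$. Indeed, $\log(1+ye^{\pm i\theta})=\int_0^y(e^{\mp i\theta}+y')^{-1}dy'$, and the integrand has argument in $[-\theta,\theta]$.

By Richter (1957), the integrals of finitely many integrable functions under a finite positive measure are reproduced by a finitely supported positive measure on the same set. Apply this to $|\kappa|$. The functions are the constant $1$ and the real parts of $d\kappa/d|\kappa|$ times $z^t$, for $t\le\max(K,T)$, and times $(1-\gamma z)^{-1}$. We obtain points $z_1,\dots,z_D\in\mathcal Z$ and nonzero weights $\kappa_j\in\mathbb C$ with $\sum_j|\kappa_j|\le1$. Redefine
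$$\sigma_t=\mathrm{Re}\sum_j\kappa_jz_j^t.$$
This sequence still vanishes for $t<K$ and still satisfies (15) and (16). In addition, $|\sigma_t|\le1$ for all $t$.

**Step 2: two Gaussian environments.** Let $\nu$ be the standard Gaussian law on $\mathbb C^D=\mathbb R^{2D}$. Consider the chain
$$X_{t+1,j}=z_jX_{t,j}+\sqrt{1-|z_j|^2}\,W_{t,j},\qquad W_t\overset{\text{i.i.d.}}\sim\nu.$$
It has invariant law $\nu$. Products of complex Hermite polynomials form an orthogonal basis of $L^2(\nu)$ (Itô, 1952). By Mehler's formula, they are eigenfunctions of $P$ with eigenvalues $\prod_jz_j^{i_j}\bar z_j^{\,l_j}\in\mathcal Z$, where $i_j,l_j\ge0$ are integers. Since $|1-e^{-v}|\le|v|$ when $\mathrm{Re}\,v\ge0$,
$$\|P^{t+1}-P^t\|\le\sup_{y\ge0}ye^{-t\zeta y}=\frac1{e\zeta t}\qquad(t\ge1).$$

Put $h_j=(|\kappa_j|/\sum_i|\kappa_i|)^{1/2}$ and $u_j=\kappa_j/h_j$, so that $|h|=1$ and $|u|\le1$. Let the reward be $R_t=\mathbb I\{\mathrm{Re}\sum_jh_jX_{t,j}>0\}$. In environment $\pm$, the initial law is $\nu$ shifted by $\pm\Delta u$. Its density has squared $L^2(\nu)$ norm $e^{\Delta^2|u|^2}\le4$.

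With common noise, the rewards in the two environments are
$$R_t^\pm=\mathbb I\{V_t\pm\Delta\sigma_t>0\},\qquad V_t\sim\mathcal N(0,1).\tag{17}$$
The standard normal distribution function satisfies $|2\Phi(y)-1-\sqrt{2/\pi}\,y|\le\sqrt{2/\pi}\,|y|^3/6$. Since $\Delta\le1/16$, it follows that
$$\mathbb E_+Z-\mathbb E_-Z\ge\sqrt{2/\pi}\,(\Delta^2-\Delta^3/6)\ge\Delta^2/2\ge\sqrt\varepsilon/512.$$

**Step 3: making the FDR constraint active.** Let $\bar F_\pm(c)=\mathbb P_\pm(Z>c)$, and define
$$D_1(c)=\frac\alpha2\{\bar F_+(c)-\bar F_-(c)\},\qquad D_2(c)=\frac\alpha2\{\bar F_+(c)-\bar F_+(c+\varepsilon)\}\ge0.$$
Because $\mathbb E_\pm Z=\int_0^1\bar F_\pm$ and $\varepsilon\le(\alpha/6000)^2$,
$$\int_0^{1-\varepsilon}(D_1-3D_2)\,dc\ge\frac\alpha2\Big(\frac{\sqrt\varepsilon}{512}-4\varepsilon\Big)>4\varepsilon.$$
Fix $c\in(0,1-\varepsilon)$ at which
$$D_1-3D_2>4\varepsilon.\tag{18}$$

Add two absorbing states, with rewards $1$ and $0$. In both environments, start in the Gaussian component with probability $\alpha/2$. Start in the absorbing state with reward $1$ with probability
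$$1-\alpha+\varepsilon-\frac\alpha2\bar F_+(c+\varepsilon)\in[0,1-\alpha/2],$$
and otherwise start in the other absorbing state. Giving the invariant law the same mixture weights preserves Assumption 1(ii). From now on, $\mathbb P_\pm$ refers to these mixtures. They satisfy
$$\mathbb P_+(Z>c+\varepsilon)=1-\alpha+\varepsilon,$$
$$p_+:=\mathbb P_+(Z>c)=1-\alpha+\varepsilon+D_2,\qquad p_-:=\mathbb P_-(Z>c)=p_+-D_1.$$
Let $\mathcal U$ contain only the whole state space. In environment $+$, this region is $\varepsilon$-safe and $\Pi_\varepsilon-\varepsilon=1-\alpha$.

There are two actions. Action $1$ follows the dynamics above, and action $0$ redraws a Gaussian state from $\nu$. Absorbing states stay fixed under both. The target policy always takes action $1$, and the behavior policy takes it with probability $1/C_w$.

**Step 4: hiding the state.** Identify the state space with $[0,1)$ by a Borel isomorphism. Fix an integer $\ell$ and keys $\vartheta_0,\dots,\vartheta_{\ell-1}\in[0,1)$. At each time, draw a fresh uniform index $I_t\in\{0,\dots,\ell-1\}$, and let the observed state be
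$$S_t=\ell^{-1}\{I_t+((X_t+\vartheta_{I_t})\bmod1)\}.$$
For fixed keys, $S_t$ is a bijective function of $(I_t,X_t)$, so this defines an MDP on $[0,1)$. Its target kernel is the tensor product of $P$ with averaging over the index. Assumption 1(ii) therefore holds with the same constants.

An $\varepsilon$-accurate procedure satisfies (4) for every choice of keys. It therefore satisfies (4) on average over independent uniform keys. When all observed indices are distinct, the encrypted coordinates are independent uniforms, independent of all actions, rewards and test returns. The probability of a repeated index is at most $\{N(T+1)+m\}^2/\ell$.

Letting $\ell\to\infty$, the procedure satisfies (4) in the experiment where all observed states are replaced by independent uniform variables. In that experiment, $\mathcal S$ is independent of the test returns. The FDR constraint in environment $-$ gives
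$$\mathbb P_-(\mathcal S\ne\varnothing)\le\frac\alpha{1-p_-}\le1-(D_1-D_2-\varepsilon).$$
In environment $+$, power is at most $q_mp_+\mathbb P_+(\mathcal S\ne\varnothing)$. The power constraint gives
$$\mathbb P_+(\mathcal S\ne\varnothing)\ge\frac{1-\alpha}{p_+}\ge1-2(\varepsilon+D_2).$$
Let $\mathrm{TV}$ be the total variation distance between the two laws of all observed actions and rewards. Subtracting the last two displays and using (18),
$$\mathrm{TV}\ge D_1-3D_2-3\varepsilon>\varepsilon.\tag{19}$$

**Step 5: coupling the data.** Couple the two environments using the same mixture components, actions, noise and redraws. In the Gaussian component, (17) holds up to the first action $0$, and the two states coincide afterwards. This has three consequences.

- Rewards agree at all times $t<K$. If $T\le K$, then $\mathrm{TV}=0$, which contradicts (19). Hence $T>K$.
- Two coupled reward sequences can differ only if the first $K$ actions all equal $1$. Hence $\mathrm{TV}\le NC_w^{-K}$.
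- Rewards at time $t$ differ with probability at most $\mathbb P(|V_t|\le\Delta|\sigma_t|)\le|\sigma_t|$. Hence $\mathrm{TV}\le NT\max_{t<T}|\sigma_t|$.

Combining the last two bounds with (16) and (19) proves the theorem. □

### A.5 Proof of Theorem 4

The lower bounds follow from Theorem 3. For fixed $\varepsilon$, the integer $K$ has order $H^a$, and $a(1+b)=b$. Thus $K(K/T)^b$ has order $(H/T)^b$.

For the upper bounds, take $\delta=\varepsilon/10$. If $N\ge C(8^nC_w^k)^3$ for a large enough $C=C(\varepsilon,d)$, then $4e_N\le\varepsilon/2$. By Theorem 2, whenever $T\ge k$,
$$\log N^*(T)\le C'(n+k\log C_w).\tag{20}$$

For $\zeta\le1$, choosing $\omega=1$ in (10) proves (i) and (ii). For (iii), write the first bound in (10) as $k\le C_1H^a\omega^{1/b}\log^2H$, take $C_0\ge C_1$, and choose
$$\omega=\min\left\{\Big(\frac T{C_1H^a\log^2H}\Big)^b,\ \frac w2\right\}.$$
Then $\omega\ge1$ and $k\le T$. If the first term attains the minimum, (10) gives $n\le C(H\log^2H/T)^b$. Otherwise $n=\lceil2\Lambda\rceil\le C\log H$, which obeys the same bound because $T\le H$ and $b\ge1$. Inequality (20) with $C_w=1$ now proves (iii).

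For $\zeta>1$, neither $n$ nor $k$ depends on $H$, so (20) proves the last claim. □
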